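# SELECTION OUTPERFORMS AVERAGING ON A SINGLE BAND OF ENRICHMENT LEVELS IN GENE-SET ANALYSIS

Claude

*Autonomous unpublished manuscript*

A gene set can be tested for enrichment by averaging the scores of its genes or by counting how many of them are selected as significant. Newton, Quintana, den Boon, Sengupta and Ahlquist (2007) gave sufficient conditions, in a normal location model, for each test to beat the other in large sets. Their conditions leave gaps, and they refer to a normal approximation of power. We close the gaps and then remove the approximation. Under the approximation, the effect sizes favoring selection form one interval, which is nonempty precisely when the gene list passes a critical stringency. For exact power, we obtain an efficiency function that holds uniformly over alternatives, from one extra altered gene to a wholly altered set. This function is unimodal in the enrichment, so selection wins on at most one band of enrichment levels. Averaging wins for every threshold and every enrichment when the effect is below a sharp universal constant, about 1.07. The exact comparison reverses the approximate one in two parts of the parameter space.

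*Key words and phrases.* False discovery rate, gene set enrichment, Hodges–Lehmann efficiency, large deviations, Mills' ratio.

**1. Introduction.** An expression study produces a score for each of thousands of genes, and the results are commonly interpreted through functional categories. A category is enriched if altered genes are more frequent in it than in the whole system. To detect this, an analyst may average the scores in the category, or may form a list of significant genes and count its overlap with the category. The two methods often rank categories differently, so it is useful to know when each has the greater power.

Newton et al. (2007) posed this question in a location model with effect $\delta$, using a gene list that controls the false discovery rate (FDR). The stringency of the list enters through a constant $\kappa\in(0,1)$, recalled in Section 2. Their Theorem 1 finds that, in large categories, selection is superior if

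$$2\Phi^{-1}\Big(\frac1{1+\kappa}\Big)<\delta<\frac1{\sqrt\kappa}-\sqrt\kappa, \tag{1}$$

and that averaging is superior if $\delta$ is below an unspecified constant that may depend on the other parameters. The interval (1) is empty once $\kappa$ exceeds about 0.133. The power of selection is computed throughout from a normal approximation.

Related work falls roughly into two groups. The first compares gene-set statistics by simulation [e.g., Efron and Tibshirani (2007), Ackermann and Strimmer (2009)]. The second develops theory for thresholded statistics when the null hypothesis has no altered genes at all. It includes detection boundaries for sparse mixtures [Donoho and Jin (2004), Arias-Castro and Ying (2018)] and efficiency calculations for truncated combinations of $p$-values [Zhang et al. (2018)]. Under the enrichment null a positive fraction of genes is altered, and for that problem we know of no sharpening of the theorem of Newton et al.

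Our exact analysis uses established ideas. Comparing tests by the decay rate of the type-II error goes back to Hodges and Lehmann (1956). Azriel, Mandel and Rinott (2012) showed, in an allocation problem with binary responses, that normal approximations can give the wrong answer at fixed alternatives. Bernoulli sums with a fixed composition also occur in the theory of privacy, where Shvets (2026) studies Gaussian limits for neighboring compositions.

Section 2 sets out the model. Section 3 replaces (1) by a complete description of the same approximate comparison. Section 4 treats exact power. There a change of variable expresses the error exponent of selection through negative binomial cumulant functions, and their convexity determines the shape of each method's domain. Proofs are in the Appendix.

**2. Category scores in the location model.** The scores $s_1,\dots,s_G$ are independent, and $s_g$ is Normal$(\delta I_g,1)$. Here $\delta>0$, and the fixed indicator $I_g$ records whether gene $g$ is altered. The altered fraction is $\pi\in(0,1)$ in the whole system and $\pi_C$ in a category $C$ of $m$ genes. We call $\varepsilon=\pi_C-\pi$ the enrichment, and test $\varepsilon=0$ against $\varepsilon>0$ at a fixed level $\alpha\in(0,1)$. The competing statistics are

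$$\bar X_{\rm ave}=\frac1m\sum_{g\in C}s_g,\qquad \bar X_{\rm sel}=\frac1m\sum_{g\in C}1[s_g>k].$$

Let $\phi$, $\Phi$ and $Q=1-\Phi$ be the standard normal density, distribution function and upper tail, and let $z_\alpha=Q^{-1}(\alpha)$. Put

$$\mu_0=Q(k),\qquad \mu_1=Q(k-\delta),\qquad d=\mu_1-\mu_0,\qquad \kappa=\mu_0/\mu_1,$$

$$v_i=\mu_i(1-\mu_i),\qquad \sigma^2(p)=(1-p)v_0+pv_1 .$$

The list has FDR $\tilde\alpha$ when $\kappa=\tilde\alpha\pi/\{(1-\tilde\alpha)(1-\pi)\}$. Each $\kappa\in(0,1)$ and $\delta>0$ determine a unique $k$. With $\kappa$ fixed, $\mu_1$ increases from 0 to 1 as $\delta$ increases from 0 to $\infty$ [Newton et al. (2007), Appendix].

The power of averaging is $Q(\tau_{\rm ave})$, and the normal approximation to the power of selection is $Q(\tau_{\rm sel})$, where

$$\tau_{\rm ave}=z_\alpha-\sqrt m\,\varepsilon\delta,\qquad \tau_{\rm sel}=\frac{z_\alpha\sigma(\pi)-\sqrt m\,\varepsilon d}{\sigma(\pi_C)} .$$

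We call $Q(\tau_{\rm sel})$ the *nominal* power. It is the quantity to which (1) refers.

**3. Which effects favor selection? The nominal comparison.** Define

$$A(\delta,p)=\frac{d^2}{\delta^2\sigma^2(p)} .$$

Then

$$\tau_{\rm sel}-\tau_{\rm ave}=z_\alpha\Big\{\frac{\sigma(\pi)}{\sigma(\pi_C)}-1\Big\}-\sqrt m\,\varepsilon\delta\big\{\sqrt{A(\delta,\pi_C)}-1\big\}.$$

In large categories, selection therefore has the greater nominal power if $A(\delta,\pi_C)>1$, and the smaller if $A(\delta,\pi_C)<1$. When $A=1$, the first term decides the comparison for every $m$. The threshold $k$ moves with $\delta$, so it is not evident how often $A$ crosses 1.

THEOREM 1. *Fix $p\in(0,1)$, and let $k$ be determined by $\kappa$ and $\delta$. There is a critical value $\kappa^*(p)\in(0,1/(2-p))$ with the following properties.*

(a) *If $\kappa<\kappa^*(p)$, there are $1<\delta_-<\delta_+<\infty$ such that $A(\delta,p)>1$ for $\delta\in(\delta_-,\delta_+)$ and $A(\delta,p)<1$ for $\delta\notin[\delta_-,\delta_+]$.*

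(b) *If $\kappa>\kappa^*(p)$, then $A(\delta,p)<1$ for all $\delta$. If $\kappa=\kappa^*(p)$, the same holds except at one value of $\delta$, where $A=1$.*

(c) *As $\kappa\to0$, $\delta_-\sim\sqrt{2\log(1/\kappa)}$ and $\delta_+\sim1/\sqrt{(1-p)\kappa}$.*

*For $p=1$, the conclusion of* (a) *holds for every $\kappa\in(0,1)$, with $\delta_+=\infty$.*

The proof identifies $\delta_-^{-2}$ and $\delta_+^{-2}$ as the zeros of a strictly convex function, so they are easy to compute. For stringent lists, part (c) shows that the lower limit in (1) is twice the true one, and that the upper limit is too small by the factor $\sqrt{1-\pi_C}$.

Newton et al. illustrate their result with $\pi=0.2$ and $\tilde\alpha=0.05$, which give $\kappa=1/76$. The interval (1) is then $(4.45,8.60)$. The full window at $p=0.2$ is about $(2.75,9.68)$, and averaging wins outside it.

**4. Which enrichments favor selection? A comparison of exact power.** At a fixed enrichment both tests have exponentially small type-II error, and the central limit theorem cannot rank such probabilities. Indeed, condition (1) is not sufficient for exact power.

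To see this, take $\pi=0.2$, $\kappa=1/76$, $\delta=5$ and $\pi_C=1$, so that (1) holds. Since $\mu_0<1/76$, we have $k>2$ and $1-\mu_1>\Phi(-3)>e^{-7}$. For large $m$, selection fails whenever no gene of $C$ is listed, which has probability more than $e^{-7m}$. Averaging fails with probability $\Phi(z_\alpha-4\sqrt m)=e^{-8m+o(m)}$, so it is the more powerful test.

For the general comparison, let the null hypothesis be that $j_0=\lfloor m\pi\rfloor$ genes of $C$ are altered. The alternatives have $j>j_0$ altered genes, and $\varepsilon=(j-j_0)/m$. The selection test rejects for large $\bar X_{\rm sel}$, with randomization at the critical value to give size $\alpha$. Write $\mathrm{pow}_{\rm sel}(j)$ and $\mathrm{pow}_{\rm ave}(j)$ for the exact powers.

Put $\bar\mu=(1-\pi)\mu_0+\pi\mu_1$ and $r=(1-\mu_1)/(1-\mu_0)$. For $0\le\beta<\log(1/r)$, let

$$\Lambda(\beta)=(\bar\mu-\pi)\beta+\bar\mu\log\frac{1-r}{1-re^{\beta}}+(1-\bar\mu)\log\frac{1-\kappa}{1-\kappa e^{-\beta}} . \tag{2}$$

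Apart from a shift, this is the cumulant generating function of a difference of independent negative binomial variables. Define, for $\varepsilon\geq0$,

$$J(\varepsilon)=\sup_\beta\{\varepsilon\beta-\Lambda(\beta)\},\qquad R(\varepsilon)=\frac{2J(\varepsilon)}{\varepsilon^2\delta^2}, \tag{3}$$

where $R(0)$ is the limiting value $A(\delta,\pi)$.

THEOREM 2. *Fix $\alpha$, $\pi$, $\delta$ and $k$. As $m\to\infty$,*

$$\max_{j_0<j\le m}\left|\frac{z_\alpha+\Phi^{-1}\{\mathrm{pow}_{\rm sel}(j)\}}{z_\alpha+\Phi^{-1}\{\mathrm{pow}_{\rm ave}(j)\}}-\sqrt{R\Big(\frac{j-j_0}m\Big)}\right|\longrightarrow0 .$$

*In particular, given $\zeta>0$, for all sufficiently large $m$ selection is strictly more powerful at every alternative with $R\ge1+\zeta$, and averaging is strictly more powerful at every alternative with $R\le1-\zeta$.*

One function thus covers all alternatives. Its value at 0 is the Pitman efficiency of selection relative to averaging, and its value at $\varepsilon>0$ is the Hodges–Lehmann efficiency. Theorem 1 with $p=\pi$ consequently describes exact power at local alternatives, where the powers stay away from 1.

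In practice the tests are calibrated conditionally on the scores, by comparing $C$ with a random set of $m$ genes. For selection this is Fisher's exact test. That calibration leaves the exponents unchanged.

COROLLARY. *Let $m\to\infty$ and $G/m\to\infty$, with altered fractions tending to $\pi$ in the system and to $\pi+\varepsilon>\pi$ in $C$. Calibrate each statistic by its random-set distribution, or by the normal law with the same mean and variance. Then the type-II errors of averaging and selection are, respectively,*

$$\exp\{-m\varepsilon^2\delta^2/2+o(m)\}\qquad\text{and}\qquad\exp\{-mR(\varepsilon)\varepsilon^2\delta^2/2+o(m)\}.$$

It remains to find where $R$ exceeds 1. Put

$$R^*(\delta)=\max_{k\in\mathbb R}\frac{\{\Phi(k)-\Phi(k-\delta)\}^2}{\delta^2\,\Phi(k)Q(k)} .$$

THEOREM 3. (a) *For all $\pi$, $\delta$ and $k$, the function $R$ is strictly unimodal:*

$$R(\varepsilon_2)>\min\{R(\varepsilon_1),R(\varepsilon_3)\}\qquad\text{whenever }0\le\varepsilon_1<\varepsilon_2<\varepsilon_3 .$$

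*Hence $\{\varepsilon:R(\varepsilon)>1\}$ is an interval, possibly empty, and $R=1$ at no more than two points.*

(b) *With $\pi$, $\kappa$ and $\varepsilon>0$ fixed,*

$$\lim_{\delta\to\infty}R(\varepsilon)=\frac{\max\{\varepsilon-(1-\pi)\kappa,\,0\}}{\varepsilon^2}.$$

(c) *The supremum of $R(\varepsilon)$ over $k\in\mathbb R$, $\pi\in(0,1)$ and $0<\varepsilon\le1-\pi$ equals $R^*(\delta)$. This function is continuous and strictly increasing, and it equals 1 at a point $\delta_0\in(1,1.1)$.*

Part (a) gives the exact counterpart of (1). Throughout the window $(\delta_-,\delta_+)$ for $p=\pi$, which contains (1), we have $R(0)>1$. Also $R(\varepsilon)\to0$ as $\varepsilon\to\infty$, because $J(\varepsilon)\le\varepsilon\log(1/r)$. So $R=1$ has one root. Selection wins below this root, and averaging wins at any feasible enrichment above it.

Part (b) gives a second reversal. Newton et al. remark that averaging is superior for very large effects, and Theorem 1 confirms this for nominal power when $\pi_C<1$. For exact power, selection is superior at all sufficiently large $\delta$ whenever

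$$\varepsilon(1-\varepsilon)>(1-\pi)\kappa .$$

With $\pi=0.2$ and $\tilde\alpha=0.05$, this includes every feasible enrichment from 0.011 upward. Since $R(0)<1$ for large $\delta$, the band then has a positive lower endpoint, and the smallest enrichments favor averaging.

Part (c) replaces the unspecified small-effect constant of Newton et al. by the best universal one, numerically $\delta_0\approx1.07$. If $\delta<\delta_0$, then for any threshold and any $\pi$, averaging wins at all alternatives simultaneously once $m$ is large. If $\delta>\delta_0$, selection wins for some threshold, background fraction and enrichment.

**5. Discussion.** Each comparison has a simple shape. At a given $\pi_C$, nominal power favors selection on one interval of effects. At a given effect, exact power favors selection on one interval of enrichments. The two criteria agree as the enrichment tends to zero, but each can favor selection where the other favors averaging.

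These reversals occur where both tests have power near 1, so they concern the rate at which enriched categories are missed. For large categories at the edge of detection, the relevant guide is the window of Theorem 1 at $p=\pi$.

The exact results are asymptotic in $m$, and they do not decide the comparison at the at most two enrichments where $R=1$. They also retain the assumptions of independent normal scores and a common effect. It would be of interest to know whether the band structure holds for every finite $m$.

## APPENDIX: DOMAINS OF SUPERIORITY (THEOREMS 1–3)

We use two classical facts. First, the normal hazard $\lambda=\phi/Q$ is convex on $\mathbb R$, with $0<\lambda'<1$ [Sampford (1953)]. Hence

$$\ell(x)=\lambda(x)-x=(\log\lambda)'(x)$$

is positive, decreasing and convex. Moreover, the function

$$\frac{\phi(x)}{\Phi(x)Q(x)}=\lambda(x)+\lambda(-x) \tag{4}$$

is even and convex, and so is nondecreasing in $|x|$. Second, $\Phi(x)Q(x)\ge\frac14e^{-\gamma x^2}$ for all $x$, where $\gamma=4\phi(0)^2=0.63661\ldots$ [Pólya (1949)].

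Throughout, $t=k-\delta$. The reflection $k\mapsto\delta-k$ preserves $d$ and interchanges $v_0$ and $v_1$.

**A.1. The window of effects.** Three lemmas lead to Theorem 1. The first disposes of small effects.

LEMMA A.1. *If $0<\delta\le1$, then $d^2<\delta^2\min(v_0,v_1)$ for every $k$.*

By reflection it suffices to treat $v_0$. With $x=k-\delta/2$,

$$\frac d\delta=\phi(x)\int_{-1/2}^{1/2}e^{-\delta^2s^2/2}\cosh(x\delta s)\,ds .$$

The two factors are oppositely monotone in $|s|$. By Chebyshev's integral inequality, the integral is at most the product of their separate integrals. The first of these is at most $1-\delta^2/24+\delta^4/640\le e^{-0.04\delta^2}$. The second is $\sinh(x\delta/2)/(x\delta/2)\le e^{x^2/24}$. Pólya's inequality now gives

$$\frac{d^2}{\delta^2v_0}\le\gamma\exp\Big\{-0.08\delta^2-\frac{11}{12}x^2+\gamma\Big(x+\frac\delta2\Big)^2\Big\}.$$

The maximum over $x$ of the last two terms in the exponent is $11\gamma\delta^2/\{4(11-12\gamma)\}<0.521\delta^2$. The ratio is therefore at most $\gamma e^{0.441}<1$. $\square$

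LEMMA A.2. *With $\kappa$ fixed, the odds $\xi=(1-\mu_1)/\mu_1$ are a strictly convex function of $x=\delta^{-2}$ on $(0,1]$.*

Put

$$n=\frac{\lambda(t)}{\lambda(k)-\lambda(t)},\qquad u=\ell(t)-\ell(k),\qquad L=\int_t^k\ell=\log\Big(1+\frac1n\Big),$$

so that $\lambda(t)=n(\delta-u)$. Differentiating $Q(k)=\kappa Q(t)$ with respect to $\delta$ gives

$$k'=-n,\qquad t'=-(1+n). \tag{5}$$

Differentiating the two expressions for $L$ then gives $n'/(1+n)=-n\ell(t)-n^2u$. Since $\xi=1/Q(t)-1$,

$$\frac{d\xi}{dx}=\frac{\delta^3(1+n)\phi(t)}{2Q(t)^2}.$$

The logarithmic derivative of the right side with respect to $\delta$ is $(3-T)/\delta$, where

$$T=\delta\lambda(t)+(1+2n)\delta\ell(t)+n^2\delta^2 .$$

As $x$ decreases with $\delta$, it suffices to show that $T>3$ for $\delta\ge1$.

Convexity of $\ell$ gives $L\le\delta\ell(t)-\delta u/2$. Substituting this and $\lambda(t)=n(\delta-u)$,

$$T\ge T_1+\delta u/2,\qquad T_1=(1+2n)L+\delta^2n(1+n). \tag{6}$$

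For $\delta\ge1$ we have $T_1\ge g(n)$, where

$$g(n)=(1+2n)\log(1+1/n)+n(1+n).$$

Here $g''(n)=2+\{n(1+n)\}^{-2}>2$, $g(1/4)>2.726$ and $-0.082<g'(1/4)<0$. It follows that $g>2.72$ everywhere and that $g$ increases on $[0.3,\infty)$. Direct evaluation gives $g(0.37)>2.78$ and $g(0.56)>3.04$. We also need the following values, rounded to four decimals:

$$\lambda(-\tfrac32)=0.1388,\quad\lambda(-1)=0.2876,\quad\lambda(-\tfrac12)=0.5092,\quad\lambda(0)=0.7979 .$$

For $t_0\in\{-\frac32,-1\}$, let $n_0,u_0,L_0$ be the values of $n,u,L$ at $t=t_0$ and $k=t_0+1$. They satisfy the following bounds.

| $t_0$ | $n_0$ | $u_0$ | $L_0$ |
|---|---|---|---|
| $-3/2$ | $>0.37$ | $>0.62$ | $>1$ |
| $-1$ | $>0.56$ | $>0.48$ | $>1$ |

If $t\le t_0$, then $u\ge u_0$, because $\ell$ is decreasing and convex and $\delta\ge1$.

If $t\ge t_0$, we claim that $T_1\ge g(n_0)$. When $L\le L_0$ we have $n\ge n_0$, and the claim follows from the monotonicity of $g$. Suppose $L>L_0$. Since $\ell$ decreases and $\delta\ge1$, we have $L\le\delta L_0$. With $y=L/2$, therefore,

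$$T_1=2y\coth y+\frac{\delta^2}{4\sinh^2y}\ \ge\ 2y\coth y+\frac1{L_0^2}\Big(\frac y{\sinh y}\Big)^2 .$$

The right side equals $g(n_0)$ at $y=L_0/2$. Because $L_0>1$ and $y/\sinh y$ decreases, its derivative is at least $2\coth y\,(1-y^2/\sinh^2y)>0$. This proves the claim.

Now (6) gives $T>2.72+0.31$ for $t\le-\frac32$. It gives $T>2.78+0.24$ for $-\frac32\le t\le-1$, and $T>3.04$ for $t\ge-1$. $\square$

LEMMA A.3. *Fix $p\in[0,1]$ and regard $A$ as a function of $(k,t)$. If $\delta=k-t\ge1$, at least one of $\partial_k\log A$ and $-\partial_t\log A$ is positive.*

Put $w=(1-p)v_0/\sigma^2(p)\in[0,1]$ and $\eta(x)=\lambda(x)-\lambda(-x)$. Then

$$\partial_k\log A=\frac{2\phi(k)}d-\frac2\delta+w\eta(k),\qquad-\partial_t\log A=\frac{2\phi(t)}d-\frac2\delta-(1-w)\eta(t).$$

The logarithmic derivative of (4) is $\eta(x)-x$, so $\eta(x)\ge x$ for $x\ge0$.

Suppose first that $t\le0\le k$. Since $d<\delta\phi(0)$, we have $2\phi(x)/d-2/\delta>-x^2/\delta$ for all $x$. The two derivatives thus strictly exceed $k(w-k/\delta)$ and $|t|(1-w-|t|/\delta)$, respectively. The two bracketed terms sum to zero, so one of them is nonnegative.

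The map $(k,t,p)\mapsto(-t,-k,1-p)$ interchanges the two derivatives, and it reduces the case $k<0$ to the case $t>0$. For $t>0$ it suffices to prove

$$2\phi(t)/d-2/\delta>\eta(t). \tag{7}$$

Fix $t$ and put $F(\delta)=d/\phi(t)=\int_0^\delta e^{-ts-s^2/2}ds$. Jensen's inequality gives $F^2\ge\delta^2e^{-t\delta-\delta^2/3}\ge\delta^2F'$. Hence $1/F-1/\delta$ is nondecreasing, and we may take $\delta=1$.

Write $a=\lambda(t)>0.79$. Since $\int_t^{t+1}\lambda\le a+\frac12$, we have $d\le Q(t)(1-e^{-a-1/2})$. Therefore

$$\frac{2\phi(t)}d-\eta(t)\ \ge\ \lambda(-t)+a+\frac{2a}{e^{a+1/2}-1}=\lambda(-t)+a\coth\Big(\frac a2+\frac14\Big),$$

and we must show that this exceeds 2.

The concave function $2a-0.41(e^{a+1/2}-1)$ is positive at $a=0.79$ and $a=1.6$, and so between them. Also $\lambda(-t)+a\ge2\lambda(0)>1.59$. This settles $a\le1.6$.

For $a\ge1.6$, note that $a\coth(a/2+1/4)$ exceeds 2.01 at $a=1.6$. It is increasing, being the product of the increasing functions $a/(a+\frac12)$ and $(a+\frac12)\coth\{(a+\frac12)/2\}$. This proves (7). $\square$

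*Proof of Theorem 1.* Substituting $\mu_0=\kappa\mu_1$ gives

$$\frac1A=\frac{\delta^2}{(1-\kappa)^2}\big[\{p+(1-p)\kappa\}\xi+(1-p)\kappa(1-\kappa)\big]. \tag{8}$$

The left inequality in (1) says that $\xi<\kappa$. In that case (8) gives $1/A<\delta^2\kappa/(1-\kappa)^2$, which recovers the sufficiency of (1) for nominal power.

By Lemma A.1, $A<1$ for $\delta\le1$. For $x=\delta^{-2}\in(0,1]$, the difference $1-A$ has the sign of

$$W(x)=\{p+(1-p)\kappa\}\xi+(1-p)\kappa(1-\kappa)-(1-\kappa)^2x .$$

This function is strictly convex by Lemma A.2, and $W(1)>0$. As $\delta\to\infty$ we have $k\to Q^{-1}(\kappa)$, so $\delta^2\xi\to0$.

If $p=1$, then $W<0$ near 0, so $W$ has exactly one zero. This proves the last assertion of the theorem. If $p<1$, then $W(0+)>0$. The set $\{W\le0\}$ is then empty, a single point, or a compact subinterval of $(0,1)$ with $W<0$ in its interior.

Next fix $p\in(0,1)$ and let $\kappa\to0$. Put $q=Q^{-1}(\kappa)\sim\sqrt{2\log(1/\kappa)}$. Always $k\ge q$. If $\delta\ge Q^{-1}(\kappa/2)$, then $\mu_1\ge\frac12$, so $k\le Q^{-1}(\kappa/2)\sim q$. For a constant $c>0$, formula (8) gives three limits:

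- At $\delta=cq$ with $c<1$, we have $\xi\to\infty$, so $A\to0$.
- At $\delta=cq$ with $c>1$, both $\delta^2\xi$ and $\delta^2\kappa$ tend to 0, so $A\to\infty$.
- At $\delta=c/\sqrt{(1-p)\kappa}$, we have $\delta^2\xi\to0$, so $A\to c^{-2}$.

Since $\{\delta:A>1\}$ is an interval, it is nonempty for small $\kappa$, and (c) follows.

Finally, let $S(\kappa)=\max_{\delta\ge1}A$. By (8), $A<(1-\kappa)/\{(1-p)\kappa\delta^2\}$. Thus the maximum is attained, $S$ is continuous, and $S<1$ for $\kappa\ge1/(2-p)$.

Suppose $S(\kappa)\ge1$. A maximizing $\delta$ then exceeds 1, so it is a stationary point. By (5),

$$n\,\partial_k\log A=(1+n)(-\partial_t\log A)$$

there, and Lemma A.3 shows that both sides are positive. A small increase in $k$ with $t$ fixed therefore raises $A$ and $\delta$, and lowers $\kappa$. Hence $S$ is strictly larger just to the left of $\kappa$.

Let $\kappa^*$ be the largest $\kappa$ with $S(\kappa)\ge1$, so that $S(\kappa^*)=1$. For $\kappa<\kappa^*$, the maximum of $S$ on $[\kappa,\kappa^*]$ is at least 1, so it can be attained only at the left endpoint. Thus $S(\kappa)>1$. Together with the convexity of $W$, this gives (a) and (b). $\square$

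**A.2. Exact power.** Put $M_i(\theta)=1-\mu_i+\mu_ie^{-\theta}$. The next lemma identifies $J$ as a Chernoff exponent.

LEMMA A.4. *For $p=\pi+\varepsilon\in[\pi,1]$,*

$$J(\varepsilon)=\sup_{\theta\ge0}\{-\theta\bar\mu-(1-p)\log M_0(\theta)-p\log M_1(\theta)\}. \tag{9}$$

*Moreover, $J$ is smooth on $[0,\infty)$, with $J(0)=J'(0)=0$, $J''=1/\Lambda''(J')$ and $J''(0)=d^2/\sigma^2(\pi)$.*

The variable $\beta=\log(M_0/M_1)$ increases from 0 to $\log(1/r)$ as $\theta$ increases from 0 to $\infty$. Solving for $M_1$ and $\theta$,

$$M_1=e^{-\beta}\frac{1-\kappa}{1-\kappa e^{-\beta}},\qquad e^{-\theta}=M_1\frac{1-re^\beta}{1-r}.$$

The expression in braces in (9) is $-\theta\bar\mu-\log M_1-(1-p)\beta$. On substitution it becomes $\varepsilon\beta-\Lambda(\beta)$, which proves (9).

Differentiating (2) gives $\Lambda'(0)=0$, $\Lambda''(0)=\sigma^2(\pi)/d^2$ and

$$\Lambda''(\beta)=\bar\mu\sum_{i\ge1}ir^ie^{i\beta}+(1-\bar\mu)\sum_{i\ge1}i\kappa^ie^{-i\beta}>0 . \tag{10}$$

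Thus $\Lambda'$ maps $[0,\log(1/r))$ smoothly and increasingly onto $[0,\infty)$, and $J'$ is its inverse. $\square$

In particular, $R$ is positive and continuous on $[0,\infty)$.

*Proof of Theorem 2.* Let $N=m\bar X_{\rm sel}$, and let $E_j$ denote expectation with $j$ altered genes. By the central limit theorem, the critical value for $N$ is

$$c_m=E_{j_0}N+\{z_\alpha+o(1)\}\sigma(\pi)\sqrt m .$$

Put $h=\sqrt m\,\varepsilon$ and $\Gamma=z_\alpha+\Phi^{-1}\{\mathrm{pow}_{\rm sel}(j)\}$. The denominator in the theorem is exactly $h\delta$.

Take any sequence of alternatives. After passing to a subsequence, $\varepsilon\to\varepsilon_*\in[0,1-\pi]$, and $h$ either is bounded or tends to $\infty$. It suffices to show that $\Gamma/h\to\delta\sqrt{R(\varepsilon_*)}$ in both cases.

*Bounded $h$.* Here $\varepsilon_*=0$. Changing the number of altered genes from $i$ to $i+1$ raises the rejection probability by $d$ times a convex combination of $P(N'=c_m)$ and $P(N'=c_m-1)$. The variable $N'$ is the count among the other $m-1$ genes.

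For any sum $B$ of independent Bernoulli variables with variance $b^2>0$,

$$\sup_{x\in\mathbb Z}\big|bP(B=x)-\phi\{(x-EB)/b\}\big|\le C_0/b ,$$

where $C_0$ is an absolute constant. This is Platonov's local limit bound [see Pitman (1997)]. With $\nu=d/\{\sigma(\pi)\sqrt m\}$, the increment is therefore

$$\nu\,[\phi\{z_\alpha-(i-j_0)\nu\}+o(1)],$$

uniformly in $j_0\le i<j$. The arguments of $\phi$ are bounded, so summing gives

$$\mathrm{pow}_{\rm sel}(j)-\alpha=\{1+o(1)\}\big[\Phi\{-z_\alpha+hd/\sigma(\pi)\}-\alpha\big].$$

Since $\Phi^{-1}$ is Lipschitz on compact subsets of $(0,1)$, we obtain $\Gamma/h\to d/\sigma(\pi)=\delta\sqrt{R(0)}$.

*Unbounded $h$.* Put $Y=(E_jN-N)/(m\varepsilon)$ and $K_i(\theta)=\theta\mu_i+\log M_i(\theta)$. For real $u$,

$$h^{-2}\log E_je^{h^2uY}=\varepsilon^{-2}\{(1-j/m)K_0(\varepsilon u)+(j/m)K_1(\varepsilon u)\}.$$

If $\varepsilon_*=0$, this tends to $\sigma^2(\pi)u^2/2$. Otherwise it tends to the same expression with $\varepsilon_*$ and $\pi+\varepsilon_*$ in place of $\varepsilon$ and $j/m$. Either limit is finite and differentiable on $\mathbb R$. By the Gärtner–Ellis theorem [Dembo and Zeitouni (1998), Theorem 2.3.6], $Y$ satisfies a large deviation principle with speed $h^2$, and its rate function is the Legendre transform of the limit.

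This rate function is convex and nondecreasing on $[0,\infty)$. It is finite near $d$, since $\bar\mu>0$, and so it is continuous there. By Lemma A.4 its value at $d$ is $\delta^2R(\varepsilon_*)/2$.

The type-II error lies between $P(N<c_m)$ and $P(N\le c_m)$, and $N=c_m$ corresponds to $Y=d+O(1/h)$. Consequently,

$$-\log\{1-\mathrm{pow}_{\rm sel}(j)\}\sim h^2\delta^2R(\varepsilon_*)/2 .$$

The required limit follows from $Q^{-1}(x)\sim\sqrt{2\log(1/x)}$ as $x\to0$. $\square$

*Proof of the Corollary.* For either kind of score, the random-set mean of $\bar X$ is the average score in the system. The random-set variance is at most $1/m$ times the average squared score.

Let $x_0=\pi\delta$ for averaging and $x_0=\bar\mu$ for selection, and fix a small $\zeta>0$. By Chernoff bounds, there is $c>0$ such that, outside an event of probability $O(e^{-cG})$, the average score is within $\zeta$ of $x_0$ and the average squared score is at most $2+\delta^2$. Outside that event and for large $m$, Chebyshev's inequality puts the critical value within $2\zeta$ of $x_0$ under either calibration.

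Up to $O(e^{-cG})$, the type-II error thus lies between $P(\bar X<x_0-2\zeta)$ and $P(\bar X\le x_0+2\zeta)$. The remainder is negligible because $G/m\to\infty$. Apply the normal tail formula for averaging, and the large deviation principle above for selection. Then let $\zeta\to0$. $\square$

**A.3. The band of enrichments.**

*Proof of Theorem 3*(a). By (10), $\Lambda''$ is strictly convex. Since $J'$ is strictly increasing and $J''=1/\Lambda''(J')$,

$$J''(y_2)>\min\{J''(y_1),J''(y_3)\}\qquad\text{for }0\le y_1<y_2<y_3 . \tag{11}$$

Suppose that $R(\varepsilon_2)\le\min\{R(\varepsilon_1),R(\varepsilon_3)\}$, and put $D(\varepsilon)=J(\varepsilon)-R(\varepsilon_2)\delta^2\varepsilon^2/2$. Then

$$D(0)=D'(0)=D(\varepsilon_2)=0,\qquad D(\varepsilon_1)\ge0,\qquad D(\varepsilon_3)\ge0 .$$

If $\varepsilon_1>0$, the mean value theorem gives $0<x_1<x_2<x_3$ at which $D'$ is successively $\ge0$, $\le0$ and $\ge0$. A second application gives $y_1<y_2<y_3$ at which $D''$ has the same pattern. If $\varepsilon_1=0$, the same argument applies with $x_1=y_1=0$, because $D''(0)=\delta^2\{R(0)-R(\varepsilon_2)\}\ge0$. In both cases (11) is contradicted. $\square$

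*Proof of Theorem 3*(b). With $p=\pi+\varepsilon$,

$$\varepsilon\beta-\Lambda(\beta)=(p-\bar\mu)\beta+\bar\mu\log\frac{1-re^\beta}{1-r}+(1-\bar\mu)\log\frac{1-\kappa e^{-\beta}}{1-\kappa}.$$

The second term is nonpositive, and the third lies in $[0,-\log(1-\kappa)]$. These facts bound $J$ from above. The choices $\beta=0$ and $\beta=\log(1/r)-1$ bound it from below. Together they give, as $\delta\to\infty$,

$$J(\varepsilon)=\max(p-\bar\mu,0)\log(1/r)+O(1).$$

Since $k\to Q^{-1}(\kappa)$, we have $\log(1/r)\sim\delta^2/2$ and $\bar\mu\to\pi+(1-\pi)\kappa$. $\square$

*Proof of Theorem 3*(c). Put $\chi=\delta^2R^*(\delta)$. By reflection, $\chi=\max_kd^2/v_0=\max_kd^2/v_1$. These ratios tend to 0 as $|k|\to\infty$, locally uniformly in $\delta$. So the maxima exist and $R^*$ is continuous. We first show that $J(\varepsilon)\le\chi\varepsilon^2/2$ whenever $p=\pi+\varepsilon\le1$.

Suppose $k<0$, so that $\mu_0>\frac12$. Put $x_i=\mu_i-\varepsilon d$. Then $(1-p)x_0+px_1=\bar\mu$, and all of $x_0,x_1,\mu_0,\mu_1$ lie in $[1-\mu_1,\mu_1]$. The supremum over real $\theta$ of $-\theta x-\log M_i(\theta)$ is the Bernoulli divergence

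$$x\log\frac x{\mu_i}+(1-x)\log\frac{1-x}{1-\mu_i}.$$

This function and its first derivative vanish at $x=\mu_i$. Its second derivative is $1/\{x(1-x)\}$, which is at most $1/v_1$ on $[1-\mu_1,\mu_1]$. Evaluating at $x_i$ and using (9) gives

$$J(\varepsilon)\le\frac{\varepsilon^2d^2}{2v_1}\le\frac{\chi\varepsilon^2}2 .$$

Now suppose $k\ge0$. Let $\tilde\mu_i=\mu_ie^{-\theta}/M_i(\theta)\le\mu_i$, where $\theta$ is the maximizer in (9), and define $\tilde d$ and $\tilde v_i$ accordingly. The maximizer solves $(1-p)\tilde\mu_0+p\tilde\mu_1=\bar\mu$, and $J'=\log(M_0/M_1)$ there. Differentiating both relations gives

$$J''(\varepsilon)=\frac{\tilde d^{\,2}}{(1-p)\tilde v_0+p\tilde v_1}.$$

The pair $(\tilde\mu_0,\tilde\mu_1)$ has the same odds ratio $\omega=\mu_1(1-\mu_0)/\{\mu_0(1-\mu_1)\}>1$ as the original pair. With $\Omega=(\omega-1)^2/\omega$, direct calculation gives $d^2=\Omega v_0v_1$ and $\tilde d^{\,2}=\Omega\tilde v_0\tilde v_1$. Hence $J''\le\Omega\max(\tilde v_0,\tilde v_1)$.

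If $k\ge\delta$, then $\tilde\mu_0<\tilde\mu_1\le\mu_1\le\frac12$, so $J''\le\Omega v_1=d^2/v_0\le\chi$.

If $0\le k\le\delta$, we use $J''\le\Omega/4$. The quantity $\log\omega$ is the integral of (4) over $[k-\delta,k]$, so on this range it is largest at $k=\delta$. At that threshold $v_1=\frac14$, and so $\Omega/4=d^2/v_0\le\chi$.

Integrating twice completes the proof that $R\le R^*(\delta)$. Conversely, $R(\varepsilon)\to d^2/(\delta^2v_0)$ on letting $\varepsilon\to0$ and then $\pi\to0$. The supremum therefore equals $R^*(\delta)$.

For monotonicity, observe that $d^2/v_0$ has a maximizer with $k\ge\delta$. Indeed, for $0\le k\le\delta$ we have $d^2/v_0\le\Omega/4$, which is at most the value of $d^2/v_0$ at $k=\delta$. For $k<0$ we have $v_0>v_1$, so reflection gives a larger value.

At such a maximizer, with $k$ held fixed, the derivative of $d/\delta$ with respect to $\delta$ is $\{\phi(k-\delta)-d/\delta\}/\delta>0$. So $R^*$ is strictly larger just to the right of every point. Being continuous, it is strictly increasing.

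Lemma A.1 gives $R^*(1)<1$. At $\delta=1.1$ and $k=1.6$ we have $d>0.253$ and $v_0<0.052$, so $R^*(1.1)>1$. $\square$

**Computing notes.** The proofs use only the displayed values of elementary functions and of the normal distribution. The approximation $\delta_0\approx1.07$ and the window $(2.75,9.68)$ are numerical evaluations of the defining equations, and no proof depends on them.
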